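\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An Elementary Convergence Proof of Restarted Accelerated\\
Proximal ADMM for Capped-$\ell_1$ Penalized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

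\begin{document}
\maketitle

\begin{abstract}
Tao, Wu and Bian introduced a restarted accelerated proximal
alternating direction method of multipliers (RA-pADMM) for minimizing a
convex Lipschitz loss plus a capped-$\ell_1$ penalty over a box. They
showed that it converges to a lifted stationary point, and that the
objective gap and the Karush--Kuhn--Tucker residual are $O(k^{-1})$
under Halpern acceleration and $o(k^{-1})$ under fast
Krasnosel'ski\u{\i}--Mann acceleration. Their proof imports the
convergence theory of these two schemes. We give a simpler,
self-contained proof of the full theorem. Its main step is one
inequality between the fixed-point residual and the momentum, which
holds for both schemes by a short induction. The inequality makes an
auxiliary sequence Fej\'er monotone, and this replaces the energy
functions used so far for the fast Krasnosel'ski\u{\i}--Mann iteration.
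The proof also gives an explicit residual bound, allows a wider range
of the proximal parameter, and shows that the first phase of the
algorithm is not needed for convergence.

\medskip
\noindent\textbf{Keywords} capped-$\ell_1$ penalty $\cdot$ proximal ADMM
$\cdot$ Halpern iteration $\cdot$ fast Krasnosel'ski\u{\i}--Mann iteration
$\cdot$ Fej\'er monotonicity

\smallskip
\noindent\textbf{Mathematics Subject Classification} 90C26 $\cdot$ 65K05
$\cdot$ 47H09
\end{abstract}

\section{Introduction}\label{sec:introduction}

This paper concerns the sparse optimization model
\begin{equation}\label{model_l0}
  \min_{x\in X}\;F_{\ell_0}(x):=f(Ax)+\lambda\norm{x}_0
\end{equation}
and its capped-$\ell_1$ relaxation
\begin{equation}\label{model}
  \min_{x\in X}\;F(x):=f(Ax)+\lambda\Phi(x),
  \qquad
  \Phi(x):=\sum_{i=1}^n\min\Bigl\{\frac{|x_i|}{\nu},1\Bigr\}.
\end{equation}
Here $f:\R^m\to\R$ is a convex loss, $A\in\R^{m\times n}$,
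$\lambda,\nu>0$, and the box $X=\prod_{i=1}^n[l_i,u_i]\subseteq\R^n$
is nonempty and may be unbounded. Bian and Chen~\cite{BianChen2020}
proved that the relaxation is exact for small $\nu$, and that its
lifted stationary points are then $\nu$-strong local minimizers
of~\eqref{model_l0}.

For convex problems, Sun et al.~\cite{SunEtAl2025} accelerated the
preconditioned alternating direction method of multipliers (ADMM) by the
Halpern iteration~\cite{Halpern1967} and the fast
Krasnosel'ski\u{\i}--Mann (fast KM) iteration~\cite{BotNguyen2023}.
Tao, Wu and Bian~\cite{TaoWuBian2026} carried this approach over to the
nonconvex problem~\eqref{model}. Their algorithm, RA-pADMM, runs an
accelerated proximal ADMM (pADMM) on one convex branch of $F$ and
restarts when another branch offers enough decrease. Their main theorem
\cite[Theorem~3.1]{TaoWuBian2026} states that the whole sequence
converges to a lifted stationary point, and that the objective gap and
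the Karush--Kuhn--Tucker (KKT) residual are $O(1/k)$ in the Halpern case
and $o(1/k)$ in the fast KM case. A related safeguarded method for
structured penalties appears in~\cite{BianTaoWu2026}.

The analytic core of the proof in~\cite{TaoWuBian2026} comes from three
papers. Wittmann~\cite{Wittmann1992} gives the convergence of the
Halpern iteration, Lieder~\cite{Lieder2021} gives its rate, and Bo\c{t}
and Nguyen~\cite{BotNguyen2023} give both properties for fast KM. The
last of these is the most demanding. It builds a one-parameter family of
four-term energies, finds an interval of parameters for which they
converge, and compares two of them in order to apply Opial's lemma.
Bo\c{t} et al.~\cite{BotChencheneFadili2024} found a more transparent
energy analysis, which also covers the Halpern rate and gives
nonasymptotic bounds. Lyapunov functions likewise underlie the work of
Tran-Dinh~\cite{TranDinh2022}, Yuan and Zhang~\cite{YuanZhang2023} and
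Zhang et al.~\cite{ZhangZhouZhang2026} on related schemes.

We show that these energies can be avoided. For the Halpern iteration of
a nonexpansive mapping $T$, the residual $r^k=w^k-Tw^k$ is known to
satisfy
\begin{equation}\label{eq:halpern-known}
  k\norm{r^k}^2\le2\ip{w^0-w^k}{r^k};
\end{equation}
inequalities of this type drive the analyses
in~\cite{Diakonikolas2020,HeXuDongMei2024,ParkRyu2022}. In that
iteration, $w^0-w^k=k(w^k-Tw^{k-1})$. Our observation is that, after
this substitution, \eqref{eq:halpern-known} also holds for the fast KM
iteration used in RA-pADMM. As a result, an auxiliary sequence $z^k$ is
Fej\'er monotone, that is, its distance to each fixed point is
nonincreasing. The sequence itself is not new. Up to scaling, it is the
variable from which fast KM is derived in~\cite[Section~2]{BotNguyen2023},
and Yuan and Zhang~\cite{YuanZhang2023} prove convergence of their method
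by showing that a similar moving anchor merges with the iterates. To our
knowledge, the inequality for fast KM and the resulting Fej\'er
monotonicity have not been noted before. The contributions of this paper
are the following.

\begin{itemize}
\item We derive the convergence and the rates of both accelerated
schemes from one inequality (Lemma~\ref{lem:key} and
Proposition~\ref{prop:rate}). No convergence theorem for fixed-point
iterations is invoked.

\item We shorten the steps that are specific to problem~\eqref{model},
while keeping the shrinkage and sufficient decrease ideas
of~\cite{TaoWuBian2026}. Nonexpansiveness follows from a single
monotonicity estimate. Termination of the first phase needs no sign
analysis or branch stabilization, and branch consistency needs no
induction along the iterates.

\item We obtain Theorem~3.1 and Corollary~3.1 of~\cite{TaoWuBian2026} in
full, for the same algorithm and the same class of problems, under a
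weaker condition on the proximal parameter.
\end{itemize}

Section~\ref{sec:branch} studies a single pADMM step.
Section~\ref{sec:algorithm} recalls the algorithm and proves the theorem,
and Section~\ref{sec:conclusion} contains closing remarks.

\section{Branchwise pADMM and its one-step estimates}\label{sec:branch}

Our notation follows~\cite{TaoWuBian2026}. We write $\norm{\cdot}$ for
the Euclidean norm and the induced matrix norm, $(t)_+$ for
$\max\{t,0\}$, $\mathbf e_i$ for the $i$th unit vector, and $\Fix T$ for
the set of fixed points of $T$. The indicator function and the normal
cone of $X$ are $\delta_X$ and $N_X$. For a proper closed convex function
$h$ and $t>0$, we use the following textbook
facts~\cite{BauschkeCombettes2017}: $\partial h$ is monotone;
$v=\prox_{th}(x)$ if and only if $(x-v)/t\in\partial h(v)$; and
\begin{equation}\label{eq:sum-rule}
  \partial(h_0\circ B+h)(x)=B^\top\partial h_0(Bx)+\partial h(x)
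\end{equation}
for every matrix $B$ and every finite-valued convex function $h_0$.

Let $\theta_1(t)=0$, $\theta_2(t)=t/\nu-1$, $\theta_3(t)=-t/\nu-1$ and
$\theta=\max\{\theta_1,\theta_2,\theta_3\}$, so that
$\min\{|t|/\nu,1\}=|t|/\nu-\theta(t)$. Each \emph{branch}
$d\in\D:=\{1,2,3\}^n$ gives rise to the convex functions
\[
  \Phi^d(x):=\sum_{i=1}^n\Bigl(\frac{|x_i|}{\nu}-\theta_{d_i}(x_i)\Bigr),
  \qquad g_d:=\lambda\Phi^d+\delta_X,
  \qquad F_d:=f\circ A+\lambda\Phi^d,
\]
and $F=\min_{d\in\D}F_d$. The branch $d^x$ of a point $x$ has
$d^x_i=1$ if $|x_i|<\nu$, $d^x_i=2$ if $x_i\ge\nu$, and $d^x_i=3$ if
$x_i\le-\nu$. It belongs to
$\D^x:=\{d\in\D:\theta_{d_i}(x_i)=\theta(x_i)\text{ for all }i\}$, so
$F_{d^x}(x)=F(x)$. We also put
\[
  \mathcal G_\nu:=\{x\in X:\ |x_i|\notin(0,\nu)\text{ for all }i\}.
\]

\begin{definition}[\cite{BianChen2020}]
A point $x\in X$ is a \emph{lifted stationary point} of~\eqref{model} if,
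for some $d\in\D^x$,
\begin{equation}\label{eq:lifted}
  \lambda\sum_{i=1}^n\theta_{d_i}'(x_i)\mathbf e_i
  \in A^\top\partial f(Ax)+\frac{\lambda}{\nu}\partial\norm{x}_1+N_X(x).
\end{equation}
A \emph{$\nu$-strong local minimizer} of~\eqref{model_l0} is a local
minimizer that lies in $\mathcal G_\nu$.
\end{definition}

We work throughout under the three assumptions of~\cite{TaoWuBian2026}.

\begin{assumption}\label{ass1}
The convex loss $f$ has a global Lipschitz constant $L_f>0$.
\end{assumption}

\begin{assumption}\label{ass2}
Every nonzero endpoint $l_i$ or $u_i$ has modulus greater than $\nu$, and
$\kappa:=\lambda/\nu-L_f\norm{A}>0$.
\end{assumption}

\begin{assumption}\label{ass3}
Each $F_d$, $d\in\D$, attains its minimum over $X$.
\end{assumption}

By Assumption~\ref{ass2}, an interval $[l_i,u_i]$ that meets $(-\nu,\nu)$
contains $0$. Hence the hard-thresholding map $Z_\nu$, which replaces
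all entries of modulus less than $\nu$ by zero, maps $X$ into $X$. It
also satisfies $d^{Z_\nu(x)}=d^x$.

Fix $\sigma,\eta>0$ and let $\tau=1/(\sigma\eta)$. The pADMM step on
branch $d$ sends $w=(x,p)\in\R^n\times\R^m$ to
$S_d(w)=\bar w=(\bar x,\bar p)$, where
\begin{equation}\label{eq:step}
\begin{aligned}
  \bar y&=\prox_{f/\sigma}(Ax+p/\sigma),&\qquad
  \xi&=p+\sigma(Ax-\bar y),\\
  \bar x&=\prox_{\tau g_d}(x-\tau A^\top\xi),&
  \bar p&=\xi+\sigma A(\bar x-x).
\end{aligned}
\end{equation}
In~\cite{TaoWuBian2026}, $\xi$ is also written as
$\prox_{\sigma f^*}(p+\sigma Ax)$, which is the same vector by Moreau's
identity. Note that $\bar x\in X$. The KKT residual of the step is
\[
  \mathcal E_d(w):=\dist\bigl(0,\partial g_d(\bar x)+A^\top\bar p\bigr)
  +\dist\bigl(\bar p,\partial f(\bar y)\bigr)+\norm{A\bar x-\bar y}.
\]
In terms of $(a,b):=w-\bar w$, the system~\eqref{eq:step} is equivalent to
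\begin{equation}\label{eq:opt}
  \frac a\tau-A^\top\xi\in\partial g_d(\bar x),\qquad
  \xi\in\partial f(\bar y),\qquad
  \xi=\bar p+\sigma Aa,\qquad
  \bar y=A\bar x+\frac b\sigma .
\end{equation}
All the properties of $S_d$ that we need are read off from~\eqref{eq:opt}.

\begin{proposition}\label{prop:step}
Let $d\in\D$ and $w=(x,p)\in\R^n\times\R^m$.
\begin{enumerate}
\item[\rm(i)] We have $w\in\Fix S_d$ if and only if
$-A^\top p\in\partial g_d(x)$ and $p\in\partial f(Ax)$. Such points
exist, and their first components minimize $F_d$ over $X$.
\item[\rm(ii)] If $d=d^v$ for some $v\in X$ and $d_i=1$, then
$|\bar x_i|\le(|x_i|-\tau\kappa)_+$.
\item[\rm(iii)] For every $v\in X$,
\begin{align*}
  \mathcal E_d(w)&\le\sigma\norm{\eta a-A^\top Aa}+\sigma\norm{Aa}
  +\sigma^{-1}\norm{b},\\
  F_d(\bar x)-F_d(v)&\le\tau^{-1}\norm{a}\,\norm{\bar x-v}
  +2L_f\sigma^{-1}\norm{b}.
\end{align*}
\end{enumerate}
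\end{proposition}

\begin{proof}
(i) The equivalence is~\eqref{eq:opt} with $a=0$ and $b=0$.
By~\eqref{eq:sum-rule}, a point $x$ admits such a $p$ exactly when it
minimizes $f\circ A+g_d$, and Assumption~\ref{ass3} provides a minimizer.

(ii) Since $|v_i|<\nu$, we have $0\in[l_i,u_i]$. Test the first inclusion
in~\eqref{eq:opt} at $\bar x-\bar x_i\mathbf e_i\in X$. As
$\norm{\xi}\le L_f$ by the second inclusion, this gives
\[
  \frac\lambda\nu|\bar x_i|
  \le\Bigl(\frac{x_i-\bar x_i}{\tau}-(A^\top\xi)_i\Bigr)\bar x_i
  \le\Bigl(\frac{|x_i|-|\bar x_i|}{\tau}+L_f\norm{A}\Bigr)|\bar x_i|.
\]
Thus $\bar x_i=0$ or $|\bar x_i|\le|x_i|-\tau\kappa$.

(iii) For the first bound, insert the two subgradients
from~\eqref{eq:opt} into $\mathcal E_d(w)$. For the second, add the two
subgradient inequalities to get
\[
  g_d(\bar x)+f(\bar y)-F_d(v)
  \le\ip{\tau^{-1}a-A^\top\xi}{\bar x-v}+\ip{\xi}{\bar y-Av}
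  =\tau^{-1}\ip{a}{\bar x-v}+\sigma^{-1}\ip{\xi}{b},
\]
and use $\norm{\xi}\le L_f$ and
$f(A\bar x)\le f(\bar y)+L_f\sigma^{-1}\norm{b}$.
\end{proof}

Equip $\R^n\times\R^m$ with the inner product
$\ip{(x,p)}{(x',p')}_H:=\tau^{-1}\ip{x}{x'}+\sigma^{-1}\ip{p}{p'}$ and its
norm $\norm{\cdot}_H$. For $\rho\in(0,2)$, let
$T_{d,\rho}:=I+\rho(S_d-I)$.

\begin{lemma}\label{lem:nonexpansive}
If $\eta\ge\norm{A}^2/(2-\rho)^2$, then each $T_{d,\rho}$ is nonexpansive
in $\norm{\cdot}_H$.
\end{lemma}

\begin{proof}
Take two inputs, let $\Delta$ denote the difference between corresponding
quantities, and put $e:=(\Delta a,\Delta b)=\Delta w-\Delta\bar w$.
By~\eqref{eq:opt} and the monotonicity of $\partial g_d$ and $\partial f$,
\begin{align*}
  0&\le\ip{\tau^{-1}\Delta a-A^\top\Delta\xi}{\Delta\bar x}
   +\ip{\Delta\xi}{A\Delta\bar x+\sigma^{-1}\Delta b}\\
  &=\ip{e}{\Delta w-e}_H+\ip{A\Delta a}{\Delta b}.
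\end{align*}
Since $\norm{e}_H^2\ge2\sqrt\eta\,\norm{\Delta a}\,\norm{\Delta b}$ and
$\norm{A}\le(2-\rho)\sqrt\eta$, the last term is at most
$(1-\rho/2)\norm{e}_H^2$. Hence
$\rho\norm{e}_H^2\le2\ip{e}{\Delta w}_H$, that is,
$\norm{\Delta w-\rho e}_H\le\norm{\Delta w}_H$.
\end{proof}

\section{Convergence of the restarted accelerated pADMM}
\label{sec:algorithm}

We first recall the algorithm and then follow it through its two phases.

\subsection{The RA-pADMM algorithm}

The method below is \cite[Algorithm~1]{TaoWuBian2026}, run without a
stopping test. The only change is that the requirement
$\eta>\norm{A}^2/\min\{1,2-\rho\}^2$ made there is weakened to that of
Lemma~\ref{lem:nonexpansive}.

\begin{algo}[RA-pADMM]\label{alg:main}
Choose $w^0=(x^0,p^0)\in X\times\R^m$, $\alpha\ge2$, $\rho\in(0,2)$,
$\sigma,\eta>0$ with $\eta\ge\norm{A}^2/(2-\rho)^2$, and
$0<\delta<\nu\kappa=\lambda-\nu L_f\norm{A}$.

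\smallskip
\noindent\emph{Phase I.} Let $\bar x^{-1}=x^0$. For $j=0,1,\ldots$,
compute $\bar w^j=S_{d^j}(w^j)$ with $d^j=d^{\bar x^{j-1}}$. If
$\bar x^j\in\mathcal G_\nu$, go to Phase~II with $w^{0,0}=\bar w^j$.
Otherwise let
\[
  w^{j+1}=\frac1{j+2}w^0+\frac{j+1}{j+2}\bar w^j.
\]

\noindent\emph{Phase II.} Epoch $s=0,1,\ldots$ starts from
$\widehat w^{s,0}=w^{s,0}=(x^{s,0},p^{s,0})$ and uses the branch
$d=d^{x^{s,0}}$ and the value $V^s=F(x^{s,0})$. For $k=0,1,\ldots$,
compute $\bar w^{s,k}=S_d(w^{s,k})$ and
$\widetilde x=Z_\nu(\bar x^{s,k})$. If
\begin{equation}\label{eq:restart}
  d^{\widetilde x}\ne d\qquad\text{and}\qquad
  F(\widetilde x)\le V^s-\delta,
\end{equation}
restart by opening epoch $s+1$ at
$w^{s+1,0}=(\widetilde x,\bar p^{s,k})$. Otherwise let
$\widehat w^{s,k+1}=T_{d,\rho}(w^{s,k})$ and
\begin{equation}\label{eq:fkm}
  w^{s,k+1}=w^{s,k}
  +\frac{\alpha}{2(k+\alpha)}\bigl(\widehat w^{s,k+1}-w^{s,k}\bigr)
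  +\frac{k}{k+\alpha}\bigl(\widehat w^{s,k+1}-\widehat w^{s,k}\bigr).
\end{equation}
\end{algo}

The update~\eqref{eq:fkm} is the Halpern iteration for $\alpha=2$ and the
fast KM iteration for $\alpha>2$.

\subsection{Convergence analysis}

\begin{lemma}\label{lem:finite}
Phase~I is finite, and Phase~II has a last epoch $\bar s$.
\end{lemma}

\begin{proof}
Suppose that Phase~I never ends. Since
$x^j=(x^0+j\bar x^{j-1})/(j+1)$, there is a $J$ such that
$|x^j_i|\le|\bar x^{j-1}_i|+\tau\kappa/2$ for all $i$ and all $j\ge J$.
For these $j$, Proposition~\ref{prop:step}(ii) gives
\[
  |\bar x_i^{j-1}|<\nu\quad\Longrightarrow\quad
  |\bar x_i^{j}|\le\bigl(|\bar x_i^{j-1}|-\tau\kappa/2\bigr)_+ .
\]
So each coordinate of $\bar x^j$ either has modulus at least $\nu$ for
all $j\ge J$ or is zero for all large $j$. Then
$\bar x^j\in\mathcal G_\nu$ for large $j$, a contradiction.

If epoch $s$ is reached, then $x^{s,0}\in X$ and, by~\eqref{eq:restart},
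$V^0-s\delta\ge F(x^{s,0})\ge\min_{d\in\D}\min_XF_d$. This bounds $s$,
because the right-hand side is finite by Assumption~\ref{ass3}.
\end{proof}

From now on we consider only the last epoch and omit the index $\bar s$.
Thus $w^k=(x^k,p^k)$ stands for $w^{\bar s,k}$, and likewise for
$\bar w^k$, $\widehat w^k$ and $V$. Let $\bar d=d^{x^0}$ be the branch of
this epoch and $T=T_{\bar d,\rho}$. Define the residual, the scaled
momentum and the anchor by
\[
  r^k:=w^k-Tw^k=\rho(w^k-\bar w^k),\qquad
  q^k:=k(w^k-\widehat w^k),\qquad
  z^k:=w^k+\frac{q^k}{\alpha-1}.
\]
Then $q^0=0$, $q^{k+1}=(k+1)(w^{k+1}-Tw^k)$ and
$k(\widehat w^{k+1}-\widehat w^k)=q^k-kr^k$. Therefore~\eqref{eq:fkm} takes
the two equivalent forms
\begin{align}
  (k+\alpha)(w^{k+1}-w^k)&=q^k-\Bigl(k+\frac\alpha2\Bigr)r^k,
  \label{eq:form1}\\
  (k+\alpha)(w^{k+1}-Tw^k)&=q^k+\frac\alpha2r^k.
  \label{eq:form2}
\end{align}
Comparing their lengths gives the key inequality.

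\begin{lemma}\label{lem:key}
For all $k\ge0$, we have $k\norm{r^k}_H^2\le2\ip{q^k}{r^k}_H$.
\end{lemma}

\begin{proof}
Let $c_k:=\ip{2q^k-kr^k}{r^k}_H$. Then $c_0=0$, and since $T$ is
nonexpansive,
\begin{align*}
  \frac{c_{k+1}}{k+1}
  &=\norm{w^{k+1}-Tw^k}_H^2-\norm{Tw^{k+1}-Tw^k}_H^2\\
  &\ge\norm{w^{k+1}-Tw^k}_H^2-\norm{w^{k+1}-w^k}_H^2
  =\frac{c_k}{k+\alpha}.
\end{align*}
Both equalities are instances of
$\norm{v}_H^2-\norm{v'}_H^2=\ip{v+v'}{v-v'}_H$. In the first, the two
vectors have sum $2q^{k+1}/(k+1)-r^{k+1}$ and difference $r^{k+1}$. In the
second, by~\eqref{eq:form1} and~\eqref{eq:form2}, they have sum
$(2q^k-kr^k)/(k+\alpha)$ and difference $r^k$. Hence $c_k\ge0$ for all $k$.
\end{proof}

\begin{proposition}\label{prop:rate}
The sequences $\{w^k\}$ and $\{\bar w^k\}$ converge to the same point
$w^*=(x^*,p^*)\in\Fix T=\Fix S_{\bar d}$, and
\begin{equation}\label{eq:explicit}
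  \norm{r^k}_H\le\frac{2(\alpha-1)}{k+\alpha-1}\norm{w^0-w}_H
  \qquad\text{for all }k\ge0\text{ and }w\in\Fix T.
\end{equation}
If $\alpha>2$, then also $\norm{r^k}_H=o(k^{-1})$.
\end{proposition}

\begin{proof}
In this proof all norms, inner products and projections refer to $H$.
By~\eqref{eq:form1},
\[
  (\alpha-1)(z^{k+1}-z^k)=(k+\alpha)(w^{k+1}-w^k)+(k+1)r^k-q^k
  =\Bigl(1-\frac\alpha2\Bigr)r^k .
\]
Thus $z^0=w^0$ and $z^{k+1}=z^k-\gamma r^k$, where
$\gamma:=\frac{\alpha-2}{2(\alpha-1)}\ge0$. Take $w\in\Fix T$, which is
possible by Proposition~\ref{prop:step}(i). Squaring
$\norm{w^k-r^k-w}\le\norm{w^k-w}$ gives
$2\ip{w^k-w}{r^k}\ge\norm{r^k}^2$. Together with Lemma~\ref{lem:key}, this
yields
\begin{equation}\label{eq:angle}
  2\ip{z^k-w}{r^k}\ge\frac{k+\alpha-1}{\alpha-1}\norm{r^k}^2,
\end{equation}
and therefore
\begin{equation}\label{eq:fejer}
  \norm{z^{k+1}-w}^2\le\norm{z^k-w}^2
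  -\gamma\,\frac{k+\alpha/2}{\alpha-1}\norm{r^k}^2 .
\end{equation}
In particular $\norm{z^k-w}\le\norm{w^0-w}$, so~\eqref{eq:explicit}
follows from~\eqref{eq:angle} and the Cauchy--Schwarz inequality. Hence
$w^k-\bar w^k\to0$, and every cluster point of $\{w^k\}$ lies in $\Fix T$.

\smallskip
\emph{The case $\alpha>2$.} Now $\gamma>0$, so~\eqref{eq:fejer} gives
$\sum_j(j+1)\norm{r^j}^2<\infty$. Multiplying~\eqref{eq:form2} by $k+1$
and taking norms, we obtain
\[
  (k+2)\norm{q^{k+1}}\le(k+\alpha)\norm{q^{k+1}}
  \le(k+1)\norm{q^k}+\frac\alpha2(k+1)\norm{r^k}.
\]
Summation and the Cauchy--Schwarz inequality give
\[
  \norm{q^k}^2
  \le\Bigl(\frac{\alpha}{2(k+1)}\sum_{j<k}(j+1)\norm{r^j}\Bigr)^2
  \le\frac{\alpha^2}4\sum_{j<k}\frac{j+1}{k+1}\,(j+1)\norm{r^j}^2,
\]
which tends to zero by dominated convergence. Consequently
$k\norm{r^k}\le2\norm{q^k}\to0$ by Lemma~\ref{lem:key}, and
$z^k-w^k\to0$. The bounded sequence $\{z^k\}$ thus has a cluster point
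$w^*\in\Fix T$. As $\norm{z^k-w^*}$ is nonincreasing
by~\eqref{eq:fejer}, we get $z^k\to w^*$ and hence $w^k\to w^*$.

\smallskip
\emph{The case $\alpha=2$.} We finish with the classical projection
argument~\cite{Wittmann1992,Xu2002}. The set $\Fix T$ is closed and
convex, since it is the intersection over all $v$ of the sets
$\{w:\norm{Tv-w}\le\norm{v-w}\}$, each of which is given by an affine
inequality. Let $w^*$ be the projection of $w^0$ onto it. Since
$\gamma=0$, we have $z^{k+1}=w^0$, that is,
\begin{equation}\label{eq:halpern}
  (k+2)(w^{k+1}-w^*)-(w^0-w^*)=(k+1)(Tw^k-w^*).
\end{equation}
By induction, $\norm{w^k-w^*}\le\norm{w^0-w^*}$. Every cluster point $w$
of this bounded sequence is fixed, and so satisfies
$\ip{w^0-w^*}{w-w^*}\le0$. Hence
$\beta_k:=(\ip{w^0-w^*}{w^k-w^*})_+\to0$. Squaring~\eqref{eq:halpern}
gives
\[
  (k+2)^2\norm{w^{k+1}-w^*}^2
  \le(k+1)^2\norm{w^k-w^*}^2+2(k+2)\beta_{k+1}.
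\]
Summing and using $\beta_0=\norm{w^0-w^*}^2$, we conclude that
$\norm{w^k-w^*}^2\le\frac2{k+1}\sum_{j=0}^k\beta_j\to0$.
\end{proof}

\begin{remark}
For $\alpha=2$, \eqref{eq:explicit} is Lieder's
bound~\cite{Lieder2021}. For $\alpha>2$, our argument uses the first step
$w^1=(w^0+Tw^0)/2$ prescribed by~\eqref{eq:fkm}, whereas
\cite{BotNguyen2023} allows an arbitrary $w^1$. Every epoch of RA-pADMM
is initialized in this way, so nothing is lost here.
\end{remark}

It remains to pass from the branch function $F_{\bar d}$ back to $F$.

\begin{lemma}\label{lem:consistency}
There is a $K_1\ge1$ such that $d^{\bar x^k}=\bar d$ for all $k\ge K_1$.
Moreover, $d^{x^*}=\bar d$ and $x^*\in\mathcal G_\nu$.
\end{lemma}

\begin{proof}
If $\bar d_i=1$, Proposition~\ref{prop:step}(ii) at the fixed point $w^*$
reads $|x_i^*|\le(|x_i^*|-\tau\kappa)_+$, so $x^*_i=0$. By
Proposition~\ref{prop:step}(i), $F_{\bar d}(x^*)\le F_{\bar d}(x^0)=V$.
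Since $\bar x^k\to x^*$ and $\delta<\nu\kappa$, there is a $K_1\ge1$ such
that each $v=\bar x^k$ with $k\ge K_1$ satisfies
\begin{equation}\label{eq:K1}
  |v_i|<\nu\ \text{ whenever }\bar d_i=1,\qquad
  F_{\bar d}(v)\le V+\nu\kappa-\delta .
\end{equation}
Fix such a $v$ and let $\widetilde v=Z_\nu(v)$. Thresholding lowers
$\lambda\Phi$ by $(\lambda/\nu)\norm{v-\widetilde v}_1$ and raises
$f\circ A$ by at most $L_f\norm{A}\,\norm{v-\widetilde v}_1$. Thus
$F(v)-F(\widetilde v)\ge\kappa\norm{v-\widetilde v}_1$, and
\[
  F_{\bar d}(v)-F(\widetilde v)\ge\sum_{i=1}^n\mu_i,\qquad
  \mu_i:=\kappa|v_i-\widetilde v_i|
  +\lambda\bigl(\theta(v_i)-\theta_{\bar d_i}(v_i)\bigr)\ge0 .
\]
Suppose that $d^v_i\ne\bar d_i$ for some $i$. Then $\bar d_i\in\{2,3\}$
by~\eqref{eq:K1}. If $|v_i|<\nu$, then
$\mu_i\ge\kappa|v_i|+(\lambda/\nu)(\nu-|v_i|)\ge\nu\kappa$. Otherwise
$\{d_i^v,\bar d_i\}=\{2,3\}$, and $\mu_i=2\lambda|v_i|/\nu\ge\nu\kappa$.
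In both cases~\eqref{eq:K1} gives $F(\widetilde v)\le V-\delta$, while
$d^{\widetilde v}=d^v\ne\bar d$. So~\eqref{eq:restart} holds, which is
impossible in the last epoch. Hence $d^v=\bar d$.

Letting $k\to\infty$ gives $x_i^*\ge\nu$ if $\bar d_i=2$ and
$x^*_i\le-\nu$ if $\bar d_i=3$. The other coordinates of $x^*$ vanish,
which proves the second assertion.
\end{proof}

We can now prove the main theorem of~\cite{TaoWuBian2026}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass1}--\ref{ass3}, Algorithm~\ref{alg:main}
enters a last epoch $\bar s$, with branch $\bar d$, after finitely many
steps. Both $\{x^{\bar s,k}\}$ and $\{\bar x^{\bar s,k}\}$ tend to the same
lifted stationary point $x^*$ of~\eqref{model}. For $k\ge K_1$, we have
$d^{\bar x^{\bar s,k}}=\bar d$ and $F(\bar x^{\bar s,k})\ge F(x^*)$. Each
of the quantities
\[
  \mathcal E_{\bar d}(w^{\bar s,k})
  \qquad\text{and}\qquad
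  F(\bar x^{\bar s,k})-F(x^*)
\]
is $O(k^{-1})$ if $\alpha=2$ and $o(k^{-1})$ if $\alpha>2$.
\end{theorem}

\begin{proof}
The last epoch exists by Lemma~\ref{lem:finite}, and the two sequences
converge to $x^*$ by Proposition~\ref{prop:rate}.
Proposition~\ref{prop:step}(i) gives
$0\in A^\top\partial f(Ax^*)+\partial g_{\bar d}(x^*)$. When
$\partial g_{\bar d}$ is expanded by~\eqref{eq:sum-rule}, this
becomes~\eqref{eq:lifted} with $d=\bar d$. Since
$\bar d=d^{x^*}\in\D^{x^*}$ by Lemma~\ref{lem:consistency}, the point
$x^*$ is lifted stationary.

By the same lemma and the minimality of $x^*$ for $F_{\bar d}$,
\[
  F(\bar x^k)-F(x^*)=F_{\bar d}(\bar x^k)-F_{\bar d}(x^*)\ge0,
  \qquad k\ge K_1 .
\]
Apply Proposition~\ref{prop:step}(iii) with $w=w^k$, $v=x^*$ and
$(a,b)=r^k/\rho$. As $\{\bar x^k\}$ is bounded, this gap and
$\mathcal E_{\bar d}(w^k)$ are both at most a constant multiple of
$\norm{r^k}_H$. The rates now follow from Proposition~\ref{prop:rate}.
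\end{proof}

The consequence for problem~\eqref{model_l0} is an instance
of~\cite[Proposition~2.7]{BianChen2020}. For completeness we include the
standard argument; compare~\cite[Proposition~2.13]{BianTaoWu2026}.

\begin{corollary}\label{cor:local}
The limit $x^*$ is a $\nu$-strong local minimizer of~\eqref{model_l0}.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:consistency}, $x^*\in\mathcal G_\nu$ and
$d^{x^*}=\bar d$. Let $x\in X$ with $\norm{x-x^*}<\nu$. If
$\bar d_i\ne1$, then $x_i$ is nonzero and has the sign of $x_i^*$, so the
$i$th term of $\Phi^{\bar d}(x)$ equals $1$. If $\bar d_i=1$, that term is
$|x_i|/\nu<1$. Hence $\Phi^{\bar d}(x)\le\norm{x}_0$, with equality at
$x=x^*$, and
$F_{\ell_0}(x)\ge F_{\bar d}(x)\ge F_{\bar d}(x^*)=F_{\ell_0}(x^*)$.
\end{proof}

\begin{remark}
The analysis of Phase~II used $x^{0,0}\in X$ but never
$x^{0,0}\in\mathcal G_\nu$. Theorem~\ref{thm:main} and
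Corollary~\ref{cor:local} therefore remain true if Phase~I is skipped and
Phase~II starts from any point of $X\times\R^m$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have proved the convergence theorem of Tao, Wu and Bian for RA-pADMM
using only basic convex analysis. The optimality system~\eqref{eq:opt}
supplies all the required properties of a pADMM step.
Lemma~\ref{lem:key} and the Fej\'er inequality~\eqref{eq:fejer} then give
the rates of both accelerated schemes without the energy functions of the
earlier analyses. The same proof yields the explicit
bound~\eqref{eq:explicit} for every $\alpha\ge2$, requires only
$\eta\ge\norm{A}^2/(2-\rho)^2$, and applies with or without the
identification phase.

\end{document}
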